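\documentclass[12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{\upshape\bfseries Remark}
\newtheorem{example}[theorem]{\upshape\bfseries Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\qi}{\mathbf{i}}
\newcommand{\qj}{\mathbf{j}}
\newcommand{\qk}{\mathbf{k}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vT}{\mathbf{T}}
\newcommand{\vW}{\mathbf{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dth}{\,\mathrm{d}\theta}

\begin{document}

\begin{frontmatter}

\title{An Elementary Construction of Closed Rational Framing Motions}
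\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  We give a short, constructive proof of the convex hull criterion of Schröcker and Šír, which decides whether a rational spherical motion extends to a framing motion of a bounded regular rational curve. The curve is read off from the minimizer of one explicit polynomial in at most three variables on the unit ball. It closes because the gradient vanishes at the minimizer, it is regular because the minimizer is an interior point, and it is rational because it is a trigonometric polynomial. No approximation theorem, functional analysis, or residue calculus is involved, and the proof yields a bound on the degree. We also show that the criterion has to refer to the relative interior of the convex hull. Two examples are computed by hand.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

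A mechanism that runs periodically moves its links along closed paths. For the design of such mechanisms, rational motions are of particular value: they fit the curve representations of Computer-Aided Geometric Design, and linkages can be derived from them by factorization \cite{hegedus13}. If one axis of the moving frame is to stay tangent to the path of its origin, one speaks of a \emph{framing motion}. The curves that admit rational framing motions are the \emph{Pythagorean Hodograph} (PH) curves \cite{kalkan22}.

Polynomial PH curves go back to Farouki and Sakkalis \cite{farouki90,farouki94}. They are obtained by integration, but cannot close up analytically. Rational PH curves can, but the integral of a rational hodograph need not be rational. This difficulty has been handled by dual representations \cite{pottmann95,farouki11}, by linear systems \cite{kalkan22}, and by residue conditions \cite{schroecker23}. PH curves with trigonometric hodographs have been studied as well, see for example \cite{romani14}.

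Our starting point is the paper \cite{schroecker25} by Schröcker and Šír. Its main result, \cite[Theorem~3.11]{schroecker25}, characterizes the rotational parts of rational framing motions of bounded regular curves: the convex hull of the tangent indicatrix has to contain the origin. Here ``contain'' must be read as ``contain in its relative interior''. This is the property used in their proof, and the statement is false without it (Example~\ref{ex:boundary}). The proof in \cite{schroecker25}, the only one we know of, has four steps. It takes a positive continuous speed function that closes the curve, shows by the Stone--Weierstrass theorem that a certain algebra of rational functions is dense, preserves the closure condition by a lemma on dense subspaces of Banach spaces, and deduces rationality from the residue theorem.

We prove the criterion (Theorem~\ref{th:main}) by writing the curve down. With $\vW$ a positive multiple of the tangent indicatrix whose coordinates are trigonometric polynomials, it is
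\[
  \vr=\int\bigl(1+\ip{\vx}{\vW}\bigr)^{m-1}\vW\dth,
  \quad\text{where $\vx$ minimizes}\quad
  \int_0^{2\pi}\bigl(1+\ip{\vx}{\vW}\bigr)^{m}\dth
\]
on the unit ball and $m$ is large enough. The only estimate required is $(1+s)^m\ge ms$ for $s\ge0$.

The argument builds on known ideas. For smooth curves, the convex hull condition is classical and is associated with Löwner and Fenchel \cite{fenchel29,fenchel51,howard}. Its reformulation in terms of signs belongs to the theory of linear inequalities \cite{stiemke15,dines36}. Finding a weight with prescribed moments as a critical point of a convex integral is the method of maximum entropy. Closest to our Lemma~\ref{lem:weight} is \cite[Theorem~2.3]{blekherman12}, where the weights are exponential; truncated powers arise in the same way from $L^p$ objectives \cite{borwein91}. Neither kind of weight is rational in general. What we add is the observation that a high power needs no truncation, so that the weight is at once polynomial and strictly positive. Finally, the idea that closure implies rationality if there is only one pair of poles is due to \cite[Lemma~3.9]{schroecker25}. In the angular parameter it amounts to integrating sines and cosines. None of these results is assumed below.

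Section~\ref{sec:preliminaries} fixes the notation and Section~\ref{sec:criterion} contains the complete proof. Section~\ref{sec:computation} comments on computation, and Section~\ref{sec:examples} gives examples.

\section{Framing Motions and Trigonometric Polynomials}
\label{sec:preliminaries}

We work in the setting of \cite{schroecker25}, but describe it by an angle.

\subsection{Curves over the Projective Line}

The substitution $(u,v)=(\cos\frac\theta2,\sin\frac\theta2)$ identifies the real projective line $\mathbb{P}_1$ with $\R/2\pi\mathbb{Z}$. We have
\begin{equation}
  \label{eq:circle}
  \cos\theta=\frac{u^2-v^2}{u^2+v^2},\qquad
  \sin\theta=\frac{2uv}{u^2+v^2}.
\end{equation}
A prime denotes the derivative with respect to $\theta$.

\begin{definition}
  A \emph{bounded rational curve} is a map $\vr\colon\mathbb{P}_1\to\R^3$ whose coordinates are quotients of real forms of equal degree in $u$, $v$, with denominators that do not vanish on $\mathbb{P}_1$. It is \emph{regular} if $\vr'(\theta)\ne\mathbf{0}$ for all $\theta$.
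\end{definition}

A \emph{trigonometric polynomial} of degree at most $N$ is a polynomial of degree at most $N$ in $\cos\theta$ and $\sin\theta$ or, equivalently, a linear combination of $\cos k\theta$ and $\sin k\theta$ with $0\le k\le N$. By \eqref{eq:circle} it is a rational function on $\mathbb{P}_1$ with denominator $(u^2+v^2)^N$. If its integral over a period vanishes, then its term with $k=0$ is zero, so its antiderivatives are again trigonometric polynomials of degree at most~$N$.

\subsection{Spherical Motions and Their Extensions}

Identify $\R^3$ with the span of the quaternion units $\qi$, $\qj$, $\qk$. A \emph{rational spherical motion} is given by a non-zero homogeneous quaternion polynomial $\A(u,v)$, say of degree $n$, which acts by $\mathbf{p}\mapsto\A\mathbf{p}\A^*/(\A\A^*)$. A zero of $\A$ on $\mathbb{P}_1$ comes from a real linear factor, and this cancels from the action. We therefore assume that there is no such zero.

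For a unit vector $\ve$ we set
\begin{equation}
  \label{eq:W}
  \vT\coloneqq\frac{\A\ve\A^*}{\A\A^*},\qquad
  \vW\coloneqq\frac{\A\ve\A^*}{(u^2+v^2)^n}.
\end{equation}
Thus $\vT$ is the spherical trajectory of $\ve$, and $\vW(\theta)$ is a positive multiple of $\vT(\theta)$. Moreover, \emph{$\vW$ is a trigonometric polynomial of degree at most $n$.} Indeed, $\A\ve\A^*$ is a form of degree $n$ in $u^2$, $uv$, $v^2$, and our substitution turns these into $\frac12(1+\cos\theta)$, $\frac12\sin\theta$, $\frac12(1-\cos\theta)$. After multiplying $\A$ by a positive constant, we may assume that $\|\vW\|\le1$ everywhere.

\begin{definition}
  A bounded rational curve $\vr$ \emph{extends} $\A$ to the rigid body motion $\mathbf{p}\mapsto\vr+\A\mathbf{p}\A^*/(\A\A^*)$. This is a \emph{rational framing motion} of $\vr$ with \emph{tangent axis} $\ve$ if $\vr'=L\vT$ for a real function~$L$.
\end{definition}

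If $\vr$ is regular, then the continuous function $L=\ip{\vr'}{\vT}$ has no zeros. Replacing $\vr$ by $-\vr$ if necessary, we may then assume that $L>0$.

\section{The Convex Hull Criterion}
\label{sec:criterion}

Let $K$ be the convex hull of the trajectory $\vT$ and let $E\subseteq\R^3$ be its linear span. Working in $E$ lets us treat planar and spatial curves together. The origin lies in the \emph{relative interior} of $K$ precisely if it is an interior point of $K$ as a subset of $E$. By the separation theorem \cite[Section~11]{rockafellar70}, the origin is an interior point of a convex subset of a Euclidean space if and only if that set lies in no half-space $\{\mathbf{y}\mid\ip{\vx}{\mathbf{y}}\le0\}$ with $\vx\ne\mathbf{0}$. Since $\vW$ is a positive multiple of $\vT$, the origin lies in the relative interior of $K$ if and only if
\begin{equation}
  \label{eq:sign}
  \text{for every $\vx\in E\setminus\{\mathbf{0}\}$ there is a $\theta$ with $\ip{\vx}{\vW(\theta)}>0$.}
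\end{equation}

\begin{lemma}
  \label{lem:weight}
  If \eqref{eq:sign} holds, then the number
  \[
    \delta\coloneqq\min_{\vx\in E,\ \|\vx\|=1}\ \int_0^{2\pi}\max\{\ip{\vx}{\vW},0\}\dth
  \]
  is positive, and for every integer $m>2\pi/\delta$ there is an $\vx\in E$ with $\|\vx\|<1$ and
  \begin{equation}
    \label{eq:closure}
    \int_0^{2\pi}\bigl(1+\ip{\vx}{\vW}\bigr)^{m-1}\vW\dth=\mathbf{0}.
  \end{equation}
\end{lemma}

\begin{proof}
  The integral in the definition of $\delta$ is continuous in $\vx$ and positive by \eqref{eq:sign}, so it has a positive minimum on the unit sphere. Consider the polynomial
  \[
    \Phi_m(\vx)\coloneqq\int_0^{2\pi}\bigl(1+\ip{\vx}{\vW}\bigr)^{m}\dth
  \]
  on the closed unit ball of $E$, where $\ip{\vx}{\vW}\ge-1$. Since $(1+s)^m\ge m\max\{s,0\}$ for $s\ge-1$, we have
  \[
    \Phi_m(\vx)\ge m\delta>2\pi=\Phi_m(\mathbf{0})
    \qquad\text{whenever }\|\vx\|=1.
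  \]
  Hence $\Phi_m$ attains its minimum over the ball at an interior point $\vx$, and its gradient vanishes there. As $\vW$ takes values in $E$, this gradient is $m$ times the left-hand side of~\eqref{eq:closure}.
\end{proof}

\begin{theorem}[{cf.\ \cite[Theorem~3.11]{schroecker25}}]
  \label{th:main}
  A rational spherical motion $\A$ extends to a rational framing motion of a bounded regular rational curve, with tangent axis $\ve$, if and only if the origin lies in the relative interior of the convex hull of the trajectory of $\ve$. In particular, an extension with some tangent axis exists if and only if at least one spherical trajectory has this property.
\end{theorem}

\begin{proof}
  Suppose that $\vr$ is such a curve, with $\vr'=L\vT$ and $L>0$. Let $\vx\in E$ satisfy $\ip{\vx}{\vW}\le0$ everywhere. Then $\ip{\vx}{\vr}$ is non-increasing and periodic, hence constant. So $\vx$ is orthogonal to all vectors $\vT(\theta)$. These span $E$, whence $\vx=\mathbf{0}$. This proves~\eqref{eq:sign}.

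  Conversely, assume \eqref{eq:sign}, take $m$ and $\vx$ from Lemma~\ref{lem:weight}, and set
  \begin{equation}
    \label{eq:curve}
    \lambda\coloneqq\bigl(1+\ip{\vx}{\vW}\bigr)^{m-1},\qquad
    \vr\coloneqq\int\lambda\vW\dth.
  \end{equation}
  The integrand is a trigonometric polynomial, and its integral over a period vanishes by \eqref{eq:closure}. Thus $\vr$ is a trigonometric polynomial and therefore a bounded rational curve. From $\|\vx\|<1$ and $\|\vW\|\le1$ we get $\lambda>0$. Hence $\vr'=\lambda\vW$ is everywhere a positive multiple of $\vT$, so $\vr$ is regular and extends $\A$ to a framing motion.
\end{proof}

\begin{remark}
  \label{rem:degree}
  The curve \eqref{eq:curve} has trigonometric degree at most $mn$. As a rational curve it can be written with denominator $(u^2+v^2)^{mn}$, and the smallest $m$ allowed by Lemma~\ref{lem:weight} gives
  \[
    \deg\vr\le2n\bigl(\lfloor2\pi/\delta\rfloor+1\bigr).
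  \]
\end{remark}

\begin{remark}
  \label{rem:Q}
  In \cite[Remark~3.12]{schroecker25} it is noted that the denominator can be a power of any prescribed irreducible real quadratic form $Q$. Our proof gives this too. There are linear coordinates $\tilde u$, $\tilde v$ with $\pm Q=\tilde u^2+\tilde v^2$. Passing to them preserves rationality, regularity, the framing property, and the set $K$. The construction in these coordinates yields the denominator $Q^{mn}$, where $\delta$ now depends on~$Q$.
\end{remark}

The wording of the criterion in the preprint \cite{schroecker25} asks only that the origin belong to $K$. Its proof takes this to be equivalent to the existence of a positive continuous weight for which $\vT$ has mean zero, and such a weight forces \eqref{eq:sign}. The next example shows that the distinction matters, even if the tangent axis may be chosen freely.

\begin{example}
  \label{ex:boundary}
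  For $c>0$, the polynomial $\A=u^2+v^2+2c\,uv\,\qk$ describes an oscillating rotation about $\qk$. For $\ve=\qi$ we find, before scaling,
  \begin{equation}
    \label{eq:oscillation}
    \vW=(1-c^2\sin^2\theta)\,\qi+2c\sin\theta\,\qj.
  \end{equation}
  Let $c=1$. The trajectory of $\qi$ is a semicircle with end points $\pm\qj$, so its convex hull contains the origin. But $\ip{\qi}{\vW}=\cos^2\theta$, so the first coordinate of any curve with $\vr'=L\vT$ and $L>0$ increases strictly, and the curve cannot close. Any other $\ve\perp\qk$ gives a rotated copy of this situation. For all remaining $\ve$, the function $\ip{\qk}{\vT}$ is a non-zero constant, and again the curve cannot close.
\end{example}

\section{Computation of the Curve}
\label{sec:computation}

The construction can be carried out without knowing $\delta$. For even $m\ge2$, the value $\Phi_m(\vx)$ is the $m$-th power of the $L^m$ norm of $1+\ip{\vx}{\vW}$, and the linear map $\vx\mapsto\ip{\vx}{\vW}$ is injective on $E$. Hence $\Phi_m$ is strictly convex on all of $E$ and tends to infinity with $\|\vx\|$. It therefore has exactly one critical point $\vx_m$, and this point satisfies~\eqref{eq:closure}.

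One may thus compute $\vx_2,\vx_4,\dots$ by unconstrained convex minimization, stop as soon as $1+\ip{\vx_m}{\vW}$ is positive everywhere, and integrate \eqref{eq:curve}. If the criterion holds, then by Lemma~\ref{lem:weight} this happens at the latest when $m>2\pi/\delta$. The number of unknowns is at most three for every $m$. There is no need to scale $\vW$, since a constant factor is absorbed by $\vx_m$. The first step is the linear system
\begin{equation}
  \label{eq:linear}
  G\vx_2=-\int_0^{2\pi}\vW\dth,
  \qquad\text{where}\quad
  G\vx\coloneqq\int_0^{2\pi}\ip{\vx}{\vW}\vW\dth
\end{equation}
defines a positive definite map $G\colon E\to E$.

\begin{remark}
  A numerical approximation of $\vx_m$ gives a weight $\tilde\lambda$ with a closure error $\mathbf{b}=\int_0^{2\pi}\tilde\lambda\vW\dth$. The trigonometric polynomial $\tilde\lambda-\ip{G^{-1}\mathbf{b}}{\vW}$ has closure error $\mathbf{b}-GG^{-1}\mathbf{b}=\mathbf{0}$. It converges uniformly to $\lambda>0$ as the approximation converges to $\vx_m$. A sufficiently accurate minimizer therefore gives an exactly closed, regular, rational curve.
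\end{remark}

\section{Examples}
\label{sec:examples}

In both examples the tangent axis is $\ve=\qi$ and the linear step \eqref{eq:linear} suffices.

\begin{example}
  The running example of \cite{schroecker25} is
  \[
    \A=u^3+(2\qj+\qk)u^2v-(1+2\qi)uv^2-\qk v^3.
  \]
  Here $\A\A^*=(u^2+v^2)^3$ and
  \[
    \vW=\vT=\cos\theta\cos2\theta\,\qi+\sin\theta\cos2\theta\,\qj-\sin2\theta\,\qk.
  \]
  The integral of $\vW$ over a period vanishes, so $\vx_2=\mathbf{0}$ and $\lambda=1$. We obtain
  \[
    \vr=\bigl(\tfrac12\sin\theta+\tfrac16\sin3\theta\bigr)\qi
    +\bigl(\tfrac12\cos\theta-\tfrac16\cos3\theta\bigr)\qj
    +\tfrac12\cos2\theta\,\qk.
  \]
  This is a bounded regular rational PH curve of degree six, and $\theta$ is its arc length.
\end{example}

\begin{example}
  Take $c=\sqrt3$ in \eqref{eq:oscillation}, so that $\vW=\frac12(3\cos2\theta-1)\,\qi+2\sqrt3\sin\theta\,\qj$. Then $\int_0^{2\pi}\vW\dth=-\pi\qi$ and $G\qi=\frac{11}{4}\pi\qi$. This gives $\vx_2=\frac4{11}\qi$ and the positive weight $\lambda=\frac3{11}(3+2\cos2\theta)$. Omitting the factor $\frac3{11}$, we arrive at
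  \[
    \vr=\bigl(\tfrac74\sin2\theta+\tfrac38\sin4\theta\bigr)\qi
    -2\sqrt3\,\bigl(2\cos\theta+\tfrac13\cos3\theta\bigr)\qj,
  \]
  a planar bounded regular rational PH curve of degree eight.
\end{example}

\section{Conclusion}
\label{sec:conclusion}

We have derived the convex hull criterion for closed rational framing motions from the minimization of a single polynomial on a ball. The proof covers planar and spatial curves alike, allows any prescribed pair of complex conjugate poles, and supplies a formula for the curve together with a degree bound.

That bound is not sharp, and the question of the minimal degree raised in \cite{schroecker25} is not settled here. Since $\delta$ depends on the quadratic form $Q$ of Remark~\ref{rem:Q}, it would be interesting to know whether maximizing $\delta$ is a good rule for placing the poles.

\begin{thebibliography}{99}

\bibitem{hegedus13}
G.~Hegedüs, J.~Schicho, H.-P.~Schröcker, Factorization of rational curves in the Study quadric, Mech. Mach. Theory 69 (2013) 142--152.

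\bibitem{kalkan22}
B.~Kalkan, D.~F.~Scharler, H.-P.~Schröcker, Z.~Šír, Rational framing motions and spatial rational Pythagorean hodograph curves, Comput. Aided Geom. Design 99 (2022) 102160.

\bibitem{farouki90}
R.~T.~Farouki, T.~Sakkalis, Pythagorean hodographs, IBM J. Res. Develop. 34 (1990) 736--752.

\bibitem{farouki94}
R.~T.~Farouki, T.~Sakkalis, Pythagorean-hodograph space curves, Adv. Comput. Math. 2 (1994) 41--66.

\bibitem{pottmann95}
H.~Pottmann, Rational curves and surfaces with rational offsets, Comput. Aided Geom. Design 12 (1995) 175--192.

\bibitem{farouki11}
R.~T.~Farouki, Z.~Šír, Rational Pythagorean-hodograph space curves, Comput. Aided Geom. Design 28 (2011) 75--88.

\bibitem{schroecker23}
H.-P.~Schröcker, Z.~Šír, Optimal interpolation with spatial rational Pythagorean hodograph curves, Appl. Math. Comput. 458 (2023) 128214.

\bibitem{romani14}
L.~Romani, L.~Saini, G.~Albrecht, Algebraic-trigonometric Pythagorean-hodograph curves and their use for Hermite interpolation, Adv. Comput. Math. 40 (2014) 977--1010.

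\bibitem{schroecker25}
H.-P.~Schröcker, Z.~Šír, Closed bounded rational framing motions, arXiv:2505.18199 (2025), accepted for publication in Math. Comp. All references to wording and numbering are to the preprint.

\bibitem{fenchel29}
W.~Fenchel, Über Krümmung und Windung geschlossener Raumkurven, Math. Ann. 101 (1929) 238--252.

\bibitem{fenchel51}
W.~Fenchel, On the differential geometry of closed space curves, Bull. Amer. Math. Soc. 57 (1951) 44--54.

\bibitem{howard}
R.~Howard, Characterization of tantrix curves, notes, University of South Carolina, \url{https://people.math.sc.edu/howard/Notes/tantrix.pdf}.

\bibitem{stiemke15}
E.~Stiemke, Über positive Lösungen homogener linearer Gleichungen, Math. Ann. 76 (1915) 340--342.

\bibitem{dines36}
L.~L.~Dines, Convex extension and linear inequalities, Bull. Amer. Math. Soc. 42 (1936) 353--365.

\bibitem{blekherman12}
G.~Blekherman, J.~B.~Lasserre, The truncated K-moment problem for closure of open sets, J. Funct. Anal. 263 (2012) 3604--3616. Corrected version: arXiv:1108.0627.

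\bibitem{borwein91}
J.~M.~Borwein, A.~S.~Lewis, Duality relationships for entropy-like minimization problems, SIAM J. Control Optim. 29 (1991) 325--338.

\bibitem{rockafellar70}
R.~T.~Rockafellar, Convex Analysis, Princeton University Press, Princeton, 1970.

\end{thebibliography}

\end{document}
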